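# LIE BRACKETS, RANK AND OPTIMAL CONVERGENCE RATES FOR COEFFICIENT IDENTIFICATION FROM SEVERAL EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a diffusion coefficient in $d\ge2$ dimensions from noisy interior measurements of $m$ solutions, where $m$ may be smaller than $d$. The coefficient is known near the boundary and lies in a Sobolev ball of sufficiently high order $s$. If the gradients of the solutions satisfy Hörmander's bracket condition of step $r$, the degree of ill-posedness is at most $2-1/r$. It equals this value if step $r$ is needed at an interior point for a smooth reference coefficient. Tikhonov regularization then has the optimal rate $\delta^{s/(s+2-1/r)}$ for data errors of size $\delta$.

For white noise of level $\sigma$ the step has no influence. Under a non-trapping condition, the minimax rate is $\sigma^{2s/(2s+d+2)}$ if the gradients span at least three dimensions everywhere. It is $(\sigma^2\log\frac1\sigma)^{s/(2s+d+2)}$ if they span exactly two and $d\ge3$. For every given ball and every $d\ge 3$, four fixed experiments attain the first rate. With one more experiment, and with conditions on quotients of solutions, the rates persist when a reaction coefficient is unknown as well.

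*Key words and phrases.* Statistical inverse problem, parameter identification, Tikhonov regularization, Hilbert scales, Hörmander's condition, minimax rates.

## 1. Introduction

Coefficient identification problems are usually written as operator equations
$$F(a)=u,\tag{1}$$
where $F:D(F)\subset\mathcal X\to\mathcal Y$ is a nonlinear map between Hilbert spaces. We write $a_\dagger$ for the unknown and $u_\dagger=F(a_\dagger)$. In this paper $a$ is a diffusion coefficient in a bounded smooth domain $\Omega\subset\mathbf R^d$, $d\ge2$. The vector $u=(u_1,\dots,u_m)\in\mathcal Y=L^2(\Omega)^m$ collects the outcomes of $m$ experiments with known smooth data:
$$-\nabla\cdot(a\nabla u_j)=f_j\ \text{ in }\Omega,\qquad u_j=g_j\ \text{ on }\partial\Omega .\tag{2}$$

We use two descriptions of the noise. In the first, which includes deterministic errors, one is given a random element $\widehat u$ with
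$$\mathbf E\|\widehat u-u_\dagger\|_{\mathcal Y}^2\le\delta^2 .\tag{3}$$
In the second, $\xi$ is Gaussian white noise on $\mathcal Y$ and one observes
$$\mathbf Y=u_\dagger+\sigma\xi .\tag{4}$$

Hohage and Pricop [11] treat both models by Tikhonov regularization in a Hilbert scale,
$$\widehat a\in\operatorname{argmin}_{a\in D(F)}\big(\|F(a)-\widehat u\|_{\mathcal Y}^2+\alpha\|a-a_0\|_s^2\big).\tag{5}$$
Their main hypothesis, besides a smallness condition, is the two-sided estimate
$$\|F'(a_\dagger)h\|_{\mathcal Y}\asymp\|h\|_{-p},\tag{6}$$
in which $p$ is the degree of ill-posedness. For solutions of smoothness $s$ they obtain the rate $\delta^{s/(s+p)}$. They reduce (4) to (3) by a regression step and show that this is minimax optimal for linear problems. Their hypotheses are verified for a reaction coefficient, and for a diffusion coefficient when $d=1$.

In higher dimensions, (2) is a system of transport equations for $a$ along the gradients $\nabla u_j$ (see [17]). If the gradients span $\mathbf R^d$ everywhere, the system is elliptic. Much of the theory for several measurements is developed in this setting [1, 4], which requires $m\ge d$. For a single experiment there are Hölder stability estimates [2, 6] and the white noise bound $\sigma^{2(s-1)/(2s+d+2)}$ of [16]. A polynomial-time estimator with the corresponding regression rate is given in [20], and linear functionals are studied in [13]. We know of no sharp rates for several experiments whose gradients fail to span.

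We determine these rates for both noise models. Throughout, $a$ is known outside a compact set $K\subset\Omega$ and lies in a closed bounded subset $\mathcal A$ of $H^s$, with an integer $s>d/2+3$. The conditions on the gradients are imposed on $K$ for every coefficient in $\mathcal A$. The set $\mathcal A$ need not be small. For the lower bounds it has to contain a ball around a smooth coefficient $a_0$.

- **Under (3) the rate is determined by Lie brackets.** Suppose that the brackets of $\nabla u_1,\dots,\nabla u_m$ of length at most $r$ span $\mathbf R^d$, and that $s>d/2+r+1$. Then (5) converges in $L^2$ with the rate
$$\delta^{s/(s+p)},\qquad p=2-\frac1r .\tag{7}$$
No estimator is faster if, for $a_0$, length $r$ is needed at an interior point of $K$. For $d=3$ two experiments can give $p=3/2$. In every dimension a generic pair gives $p<2$ near $a_0$, if $s$ is large.

- **Under (4) the rate is determined by the rank, and it stops improving at rank three.** Suppose that no nonempty compact subset of $K$ is invariant under all the gradient flows. Then the minimax $L^2$ rate is
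$$\sigma^{\frac{2s}{2s+d+2}}\ \ \text{ for rank}\ge3,\qquad\Big(\sigma^2\log\frac1\sigma\Big)^{\frac{s}{2s+d+2}}\ \ \text{ for rank }2\text{ and }d\ge3 .\tag{8}$$
The first rate is that of the elliptic case. So with white noise, ellipticity is not needed for the best possible rate.

The following heuristic explains the difference. A perturbation of frequency $\zeta$ is damped by the factor $|J\zeta|/|\zeta|^2$, where $J$ is the Jacobian of $u$. A worst-case error concentrates near the kernel of $J$, and the brackets limit how well it can do so. White noise averages $|J\zeta|^{-2}$ over all directions, and this average is finite exactly when $J$ has rank at least three.

The gain of $1/r$ derivatives under the bracket condition is due to Hörmander [12] and Rothschild and Stein [18]. We prove the version needed here, uniform for fields of finite smoothness, by Hörmander's method of commuting flows. Our eigenvalue count is in the spirit of Fefferman and Phong [9]. As far as we know, these tools have not been applied to (2) before.

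Section 2 contains two abstract convergence theorems, and Section 3 the corresponding tools for lower bounds. The results for (2) are proved in Section 4. Section 5 adds an unknown reaction coefficient. Section 6 exhibits experiments which satisfy our conditions.

## 2. General convergence results

Let $(\mathcal X_t)_{t\in\mathbf R}$ be the Hilbert scale generated by a self-adjoint operator $L\ge I$ on $\mathcal X=\mathcal X_0$, with norms $\|h\|_t=\|L^th\|_{\mathcal X}$. Let $P_N$ be the spectral projection of $L$ for the interval $[0,N]$.

Fix $s\ge2$ and a closed subspace $\mathcal V\subset\mathcal X_s$. We suppose that
$$D(F)\subset\{a\in a_0+\mathcal V:\|a-a_0\|_s\le R\}$$
is compact in $\mathcal X$ and that $F$ is continuous on it. The unknown lies in a closed set $\mathcal A\subset D(F)$. Minimizers are chosen measurably. Constants in $\lesssim$ and $\asymp$ are uniform over $D(F)$ and $\mathcal A$, and do not depend on noise levels or frequencies.

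**Assumptions.**

1. *(stability)* For some $p\in[0,2]$ and all $a\in D(F)$, $b\in\mathcal A$,
$$\|a-b\|_{-p}\lesssim\|F(a)-F(b)\|_{\mathcal Y}.\tag{9}$$

2. *(linearization)* There are Hilbert–Schmidt operators $F'(b):\mathcal V\to\mathcal Y$, measurable in $b\in\mathcal A$, such that $\|h\|_{-2}\lesssim\|F'(b)h\|_{\mathcal Y}$ and, for $a,b\in\mathcal A$,
$$\|F(a)-F(b)-F'(b)(a-b)\|_{\mathcal Y}\lesssim\|a-b\|_{s-2}\,\|F(a)-F(b)\|_{\mathcal Y}.\tag{10}$$

3. *(variance)* There is a function $v$ such that for all $b\in\mathcal A$, $N\ge2$ and all bounded $B:\mathcal Y\to\mathcal V$ with $\|F'(b)B\|\le1$,
$$\|P_NB\|_{\mathrm{HS}(\mathcal Y,\mathcal X_0)}^2\lesssim v(N).\tag{11}$$

The first theorem is the familiar passage from conditional stability to rates [7, 8].

**Theorem 2.1.** *Let Assumption 1 and (3) hold, and let $\alpha=\delta^2$. Then the estimator (5) satisfies, for $a_\dagger\in\mathcal A$ and $0\le t\le s$,*
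$$\sqrt{\mathbf E\|\widehat a-a_\dagger\|_t^2}\lesssim\delta^{\frac{s-t}{s+p}} .$$

*Proof.* Comparing the values of the functional at $\widehat a$ and $a_\dagger$ gives
$$\|F(\widehat a)-u_\dagger\|_{\mathcal Y}\le2\|\widehat u-u_\dagger\|_{\mathcal Y}+R\delta .\tag{12}$$
Interpolate between (9) and $\|\widehat a-a_\dagger\|_s\le2R$, and apply Jensen's inequality. ∎

For white noise we add one linearized step with a smaller regularization parameter, and we smooth afterwards. Let $\xi'$ be an independent white noise. The observations $\mathbf Y^\pm=\mathbf Y\pm\sigma\xi'$ are independent and have noise level $\sqrt2\sigma$. Compute an estimator $\widehat u$ from $\mathbf Y^+$, and let $b$ minimize the functional in (5) over $\mathcal A$, with $\alpha=\delta^2$. Then set
$$\widetilde a=b+P_NB\big(\mathbf Y^--F(b)\big),\qquad B=(T^*T+N^{-2s-4}I)^{-1}T^*,\qquad T=F'(b).\tag{13}$$
The adjoint refers to the inner product of $\mathcal X_s$. As $B$ is Hilbert–Schmidt, it can be applied to white noise.

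**Theorem 2.2.** *Let Assumptions 1–3 and (4) hold. Suppose that $\mathbf E\|\widehat u-u_\dagger\|_{\mathcal Y}^4\lesssim\delta^4$ with $\delta\lesssim N^{-s-1}$. Then, for $a_\dagger\in\mathcal A$ and $0\le t\le s$,*
$$\mathbf E\|\widetilde a-a_\dagger\|_t^2\lesssim N^{2t}\big(N^{-2s}+\sigma^2v(N)\big).$$

*Proof.* Put $h=a_\dagger-b$ and $\varrho=F(a_\dagger)-F(b)-Th$. With a white noise $\xi^-$ independent of $b$,
$$\widetilde a-a_\dagger=-(I-P_N)h-P_N(I-BT)h+P_NB\varrho+\sqrt2\sigma P_NB\xi^- .$$
The first term has norm at most $2RN^{t-s}$ in $\mathcal X_t$. For $g\in\mathcal V$, Assumption 2 gives
$$\|P_Ng\|_t\le N^{t+2}\|g\|_{-2}\lesssim N^{t+2}\|Tg\|_{\mathcal Y}.$$
By spectral theory, $\|TB\|\le1$ and $\|T(I-BT)\|\le N^{-s-2}$. Hence the second term is $O(N^{t-s})$ and the third is $O(N^{t+2}\|\varrho\|_{\mathcal Y})$.

Let $\epsilon=\|F(a_\dagger)-F(b)\|_{\mathcal Y}$. Interpolation and (9) yield $\|h\|_{s-2}\lesssim\epsilon^{2/(s+2)}$, so $\|\varrho\|_{\mathcal Y}\lesssim\epsilon^{(s+4)/(s+2)}$ by (10). The bound (12) also holds for $b$. Since $(s+1)(s+4)\ge(s+2)^2$, we get
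$$\sqrt{\mathbf E\|\varrho\|_{\mathcal Y}^2}\lesssim\delta^{\frac{s+4}{s+2}}\lesssim N^{-s-2}.$$
Finally, conditionally on $b$, the last term has second moment $O(\sigma^2N^{2t}v(N))$ by (11). ∎

## 3. Optimality

Our lower bounds rest on two standard principles. The second is a form of Assouad's lemma [19].

**Lemma 3.1.** *Let the error be measured in $L^2(\Omega)$.*

*(a) If $a,b\in\mathcal A$ and $\|F(a)-F(b)\|_{\mathcal Y}\le\delta$, then every estimator has worst-case root mean square error at least $\frac12\|a-b\|_{L^2}$ under (3).*

*(b) Let $e_1,\dots,e_n$ be orthogonal in $L^2(G)$ for some $G\subset\Omega$, with norms at least $1$. Suppose that $a_\tau=a_0+\sum_i\tau_i\theta_ie_i\in\mathcal A$ for all $\tau\in\{\pm1\}^n$, and that $\|F(a_\tau)-F(a_{\tau'})\|_{\mathcal Y}\le\sigma$ whenever $\tau,\tau'$ differ in one place. Then every estimator has worst-case mean square error at least $\frac12\sum_i\theta_i^2$ under (4).*

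*Proof.* For (a), the data $\widehat u=F(a)$ are admissible for both $a$ and $b$.

For (b), let $\widehat\theta_i$ be the coefficients of the projection of $\widehat a-a_0$ onto the span of the $e_i$ in $L^2(G)$. The squared error is at least $\sum_i(\widehat\theta_i-\tau_i\theta_i)^2$. By Pinsker's inequality, the laws of $\mathbf Y$ for neighboring $\tau,\tau'$ have total variation distance at most $\frac12$. So the average of $\mathbf E(\widehat\theta_i-\tau_i\theta_i)^2$ over $\tau_i=\pm1$ is at least $\theta_i^2/2$. Sum over $i$ and average over $\tau$. ∎

In our applications $u_\dagger$ is bounded in $H^{s+1}(\Omega)$. Let $\widehat u$ be the orthogonal projection of the data onto the restrictions to $\Omega$ of trigonometric polynomials of degree $M\asymp\sigma^{-2/(2s+d+2)}$. Its bias is $O(M^{-s-1})$ and its stochastic error is $O(\sigma M^{d/2})$. Therefore
$$\mathbf E\|\widehat u-u_\dagger\|_{\mathcal Y}^4\lesssim\delta^4,\qquad\delta=\sigma^{\frac{2(s+1)}{2s+d+2}} .\tag{14}$$

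Inserting this into Theorem 2.1, as in the two-step argument of [11], gives the first rate in (8) raised to the power $(s+1)/(s+p)$. For $p>1$ this misses both rates in (8) by a power of $\sigma$, even when Theorem 2.1 is sharp for (3). The estimator (13) closes this gap.

## 4. Reconstruction of a diffusion coefficient

After rescaling, $\overline\Omega\subset(-\pi,\pi)^d$, and we regard $\Omega$ as a subset of the torus $\mathbf T^d$. We take $L=(1-\Delta)^{1/2}$, so that $\mathcal X_t=H^t(\mathbf T^d)$. The $L^2$ norm is written $\|\cdot\|$.

Let $K\subset\Omega$ be compact with nonempty interior, let $s>d/2+3$ be an integer, and let $a_0$ be smooth with $\min a_0>\gamma>0$. Put
$$\mathcal V=\{h\in H^s:\operatorname{supp}h\subset K\},\qquad D(F)=\{a\in a_0+\mathcal V:\|a-a_0\|_s\le R,\ a\ge\gamma\}.$$
We say that $\mathcal A$ *contains a ball* if it contains $a_0+h$ for all sufficiently small $h\in\mathcal V$.

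Write $u_j^a$ for the solutions of (2). The equation $-\Delta u_j=(f_j+\nabla a\cdot\nabla u_j)/a$ and the usual bootstrap show that they are bounded in $H^{s+1}(\Omega)$, uniformly on $D(F)$.

For vector fields $X_1,\dots,X_m$ and $I=(i_1,\dots,i_l)$, let $X_I=[X_{i_1},[X_{i_2},\dots,X_{i_l}]\dots]$ and $|I|=l$. We consider three conditions.

- **(E)** No nonempty compact subset of $K$ is invariant under the flows of all $X_j$.
- **(H$_r$)** The fields $X_I$ with $|I|\le r$ span $\mathbf R^d$ at every point of $K$.
- **(R$_k$)** The fields $X_j$ span a space of dimension at least $k$ at every point of $K$.

A condition *holds on $\mathcal A$* if it holds for $X_j=\nabla u_j^b$ for every $b\in\mathcal A$. Whenever (H$_r$) is assumed, we also assume $s>d/2+r+1$.

Condition (E) holds, for example, if one $u_j$ has no critical point in $K$. All three conditions are stable under small perturbations of the fields; for (E) this is seen in the proof of Lemma 4.2. So if one of them holds for $a_0$, it holds on a ball.

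Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $K$.

**Lemma 4.1.** *Let $A=-\nabla\cdot(a\nabla\,\cdot)+c$ with Dirichlet conditions, where $a\in D(F)$ and $c\ge0$ is uniformly bounded. Then $\|A^{-1}g\|\asymp\|g\|_{-2}$ for all $g\in L^2$ supported in $K$.*

*Proof.* For $\psi\in L^2(\Omega)$, $H^2$ regularity gives $|\langle A^{-1}g,\psi\rangle|=|\langle g,\chi A^{-1}\psi\rangle|\lesssim\|g\|_{-2}\|\psi\|$. For $\varphi\in H^2$ we have $|\langle g,\varphi\rangle|=|\langle A^{-1}g,A(\chi\varphi)\rangle|\lesssim\|A^{-1}g\|\,\|\varphi\|_2$. ∎

In the next three lemmas, $X=(X_1,\dots,X_m)$ ranges over a set of $m$-tuples of vector fields on $\mathbf T^d$ which is bounded in $H^s$ and closed in $L^2$. Such a set is compact in $C^l$ for $l<s-d/2$. Hypotheses are imposed on all its members, and constants are uniform over it. We define
$$\|h\|_X=\|h\|_{-2}+\sum_{j=1}^m\|X_jh\|_{-2}.$$

**Lemma 4.2.** *If (E) holds, then $\|h\|_X\asymp\sum_j\|\nabla\cdot(hX_j)\|_{-2}$ for $h\in\mathcal V$.*

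*Proof.* Multiplication by $\nabla\cdot X_j\in C^2$ is bounded on $H^{-2}$. It therefore suffices to bound $\|h\|_{-2}$ by $\eta:=\sum_j\|\nabla\cdot(hX_j)\|_{-2}$. From
$$\psi\circ e^{tX_j}-\psi=\int_0^tX_j(\psi\circ e^{\tau X_j})\,d\tau$$
we obtain, for bounded $t$,
$$|\langle h,\psi\circ e^{tX_j}-\psi\rangle|\lesssim\eta\|\psi\|_2 .$$
By telescoping, the same bound holds for any fixed finite composition of flows.

Let $x\in K$. Some such composition $\Phi$ maps $x$ out of $K$, since otherwise the closure of the orbit of $x$ would violate (E). Then $\Phi$ also maps a closed neighborhood $U$ of $x$ out of $K$. If $\varphi$ is supported in $U$, the function $\varphi\circ\Phi^{-1}$ vanishes on $K$. Hence
$$|\langle h,\varphi\rangle|=|\langle h,\varphi-\varphi\circ\Phi^{-1}\rangle|\lesssim\eta\|\varphi\|_2 .$$
A finite partition of unity gives the claim. The same neighborhoods and flow times work for all nearby tuples, so the constant is uniform by compactness. ∎

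It is convenient to extend the conditions from $K$ to the torus. Choose a smooth $\chi_0$ whose zero set is $K$, and add the fields $X_{m+l}=\chi_0\partial_l$, $l=1,\dots,d$. They annihilate $\mathcal V$. If (H$_r$) or (R$_k$) holds on $K$, then it holds for the enlarged family on all of $\mathbf T^d$, uniformly by compactness. Set
$$|w|_X^2=\|w\|^2+\sum_{j=1}^{m+d}\|X_jw\|^2 .$$

Let $Q_\lambda$, $\lambda=1,2,4,\dots$, be a smooth Littlewood–Paley decomposition with symbols $q_\lambda$. Thus $q_1$ is supported in $|\zeta|\le2$, and $q_\lambda$ in $\lambda/2\le|\zeta|\le2\lambda$ for $\lambda\ge2$. Every vector field $Z\in H^s$ satisfies
$$\sum_\lambda\lambda^{-4}\|[Z,Q_\lambda]h\|^2\lesssim\|Z\|_s^2\,\|h\|_{-2}^2 .\tag{15}$$
To see this, write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$ and observe that
$$|\zeta|\Big(\sum_\lambda\lambda^{-4}|q_\lambda(\zeta')-q_\lambda(\zeta)|^2\Big)^{1/2}\lesssim\langle\zeta'-\zeta\rangle^3\langle\zeta\rangle^{-2}.$$
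Indeed, if $|\zeta'-\zeta|\le|\zeta|/2$, only $\lambda\asymp\langle\zeta\rangle$ contribute, and the mean value theorem applies. Otherwise the left side is $O(|\zeta|)$ and $\langle\zeta\rangle\lesssim\langle\zeta'-\zeta\rangle$. Now (15) follows from the inequalities of Minkowski and Young, because $\sum_\zeta\langle\zeta\rangle^3|\widehat Z(\zeta)|\lesssim\|Z\|_s$.

As a consequence of (15),
$$\sum_\lambda\lambda^{-4}|Q_\lambda h|_X^2\lesssim\|h\|_X^2,\qquad h\in\mathcal V.\tag{16}$$
We also note that if $\Phi$ is a composition of a bounded number of flows $e^{t_iX_{j_i}}$ with $|t_i|\le t\le1$, then
$$\|w\circ\Phi-w\|\lesssim t\,|w|_X .\tag{17}$$
For one flow this is the fundamental theorem of calculus. The general case follows by telescoping, as the Jacobians are bounded above and below.

**Lemma 4.3.** *If (H$_r$) holds, then (E) holds, and $\|h\|_{-2+1/r}\lesssim\|h\|_X$ for $h\in\mathcal V$.*

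*Proof.* Define $\Gamma_j(t)=e^{tX_j}$ and
$$\Gamma_{(j,I)}(t)=\Gamma_I(t)^{-1}\circ\Gamma_j(t)^{-1}\circ\Gamma_I(t)\circ\Gamma_j(t).$$
For $l=|I|\le r$ one has the classical expansion [15]
$$\Gamma_I(t)^{\pm1}x=x\pm t^lX_I(x)+O(t^{l+1}).\tag{18}$$
It holds uniformly for fields bounded in $C^{r+1}$: the flows are then bounded in $C^{r+1}$, and the Taylor coefficients are the same polynomials in the derivatives of the fields as in the smooth case.

Suppose that a nonempty compact subset of $K$ is invariant, and let $x_1$ attain its maximum on this set at $y$. By (18), the first component of every $X_I(y)$ with $|I|\le r$ vanishes. This contradicts (H$_r$), so (E) holds.

Now let $w=Q_\lambda h$ with $\lambda\ge2$, and work with the enlarged family. For a small $\varepsilon>0$ put $t=(\varepsilon/\lambda)^{1/l}$. The map $\Gamma_I(t)$ is $C^1$-close to the identity. So the maps $x\mapsto x+\tau(\Gamma_I(t)x-x)$, $0\le\tau\le1$, are diffeomorphisms with Jacobians close to $1$. Taylor's formula and (18) give
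$$\|w\circ\Gamma_I(t)-w-t^lX_Iw\|\lesssim(t^{l+1}\lambda+t^{2l}\lambda^2)\|w\|=\varepsilon(t+\varepsilon)\|w\| .$$
Combine this with (17), divide by $\varepsilon$, and use $t\le(\varepsilon/\lambda)^{1/r}$. The result is
$$\lambda^{-1}\|X_Iw\|\lesssim\varepsilon^{-1}\lambda^{-1/r}|w|_X+\varepsilon^{1/r}\|w\| ,$$
with a constant independent of $\varepsilon$. On the other hand,
$$\sum_{|I|\le r}\|X_Iw\|\gtrsim\|\nabla w\|\ge\tfrac\lambda2\|w\|.$$
Fixing $\varepsilon$ small enough, we obtain $\lambda^{1/r}\|w\|\lesssim|w|_X$. For $\lambda=1$ this is trivial. Insert it into (16). ∎

Let $\Lambda_2(N)=\log N$ and $\Lambda_3(N)=1$.

**Lemma 4.4.** *Let (R$_k$) hold with $k\in\{2,3\}$, and let $B:\mathcal Y\to\mathcal V$ be linear with $\|By\|_X\lesssim\|y\|_{\mathcal Y}$. Then*
$$\|Q_\lambda B\|_{\mathrm{HS}(\mathcal Y,L^2)}^2\lesssim\lambda^{d+2}\Lambda_k(2\lambda).$$

*Proof.* Let $\mathcal T_\lambda$ be the space of trigonometric polynomials with frequencies $|\zeta|\le2\lambda$. Let $\mu_i^2\ge1$ be the eigenvalues of the form $|\cdot|_X^2$ on $\mathcal T_\lambda$ relative to the $L^2$ norm. We claim that
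$$n(\mu):=\#\{i:\mu_i\le\mu\}\lesssim\mu^k\lambda^{d-k},\qquad\mu\ge1.\tag{19}$$

Split $\mathbf T^d$ into boundedly many measurable sets, on each of which a fixed tuple $X_{j_1},\dots,X_{j_k}$ is uniformly linearly independent. For $x$ in such a set, define
$$\Phi_t(x)=e^{t_kX_{j_k}}\circ\dots\circ e^{t_1X_{j_1}}(x),\qquad Mw(x)=\rho^{-k}\int_{[0,\rho]^k}w(\Phi_t(x))\,dt .$$
Here $\rho=c/\mu$ with a small constant $c$. Since $\partial_{t_i}\Phi_t(x)=X_{j_i}(x)+O(\rho)$, we have $|\Phi_t(x)-\Phi_{t'}(x)|\gtrsim|t-t'|$. The fields need not commute for this.

If $w$ is a normalized eigenfunction with $\mu_i\le\mu$, then (17) gives $\|Mw-w\|\le\frac12$, and hence $\|Mw\|\ge\frac12$. Let $S$ be a smooth Fourier cut-off at scale $\lambda$ which is the identity on $\mathcal T_\lambda$. Summing over orthonormal eigenfunctions yields $n(\mu)\le4\|MS\|_{\mathrm{HS}}^2$.

The convolution kernel of $SS^*$ is $O(\lambda^d(1+\lambda|x|)^{-d-1})$. Therefore
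$$\|MS\|_{\mathrm{HS}}^2\lesssim\rho^{-2k}\iint_{[0,\rho]^{2k}}\frac{\lambda^d\,dt\,dt'}{(1+\lambda|t-t'|)^{d+1}}\lesssim\rho^{-k}\lambda^{d-k},$$
which proves (19).

Summing over dyadic $\mu$, we get
$$\sum_i\mu_i^{-2}\lesssim\sum_{\mu\le\lambda}\mu^{k-2}\lambda^{d-k}+\lambda^{-2}\dim\mathcal T_\lambda\lesssim\lambda^{d-2}\Lambda_k(2\lambda).$$
The left side is the squared Hilbert–Schmidt norm of the embedding of $(\mathcal T_\lambda,|\cdot|_X)$ into $L^2$. By (16), $Q_\lambda B$ maps $\mathcal Y$ into this space with norm $O(\lambda^2)$. ∎

**Theorem 4.5.** *If (E) holds on $\mathcal A$, then $F$ satisfies Assumption 1 with $p=2$, and Assumption 2. If (H$_r$) holds on $\mathcal A$, both are satisfied with $p=2-1/r$. If (E) and (R$_k$) hold on $\mathcal A$ with $k\in\{2,3\}$, then Assumption 3 is satisfied with $v(N)=N^{d+2}\Lambda_k(N)$.*

*Proof.* We apply the lemmas to the tuples $X_j=\chi\nabla u_j^b$, $b\in\mathcal A$. Write $A_a=-\nabla\cdot(a\nabla\,\cdot)$. Subtracting the equations for $a$ and $b$ gives, with $h=a-b$,
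$$u_j^a-u_j^b=A_a^{-1}\nabla\cdot(hX_j),\qquad(F'(b)h)_j=A_b^{-1}\nabla\cdot(hX_j).\tag{20}$$
By Lemmas 4.1 and 4.2,
$$\|F(a)-F(b)\|_{\mathcal Y}\asymp\|a-b\|_X,\qquad\|F'(b)h\|_{\mathcal Y}\asymp\|h\|_X\quad(h\in\mathcal V).$$
Together with Lemma 4.3, this proves (9) and the lower bound for $F'(b)$. The operator $F'(b)$ is Hilbert–Schmidt because the embedding of $H^s$ into $L^2$ is.

The $j$th component of the remainder in (10) is $A_b^{-1}\nabla\cdot(h\nabla w_j)$, where $w_j=u_j^a-u_j^b$. Integrating by parts twice, we find
$$\|\nabla\cdot(h\nabla w_j)\|_{-2}\lesssim\|h\|_{C^1}\|w_j\|\lesssim\|h\|_{s-2}\|w_j\|.$$
This proves (10). Finally, $P_N=P_N\sum_{\lambda\le2N}Q_\lambda$, so (11) follows from Lemma 4.4 by summing a geometric series. ∎

Define $N_k=N_k(\sigma)$ by
$$N_3=\sigma^{-\frac2{2s+d+2}},\qquad N_2=\Big(\sigma^2\log\frac1\sigma\Big)^{-\frac1{2s+d+2}} .$$
For small $\sigma$ we have $\sigma^2N_k^{d+2}\Lambda_k(N_k)\asymp N_k^{-2s}$. The rates in (8) are $N_3^{-s}$ and $N_2^{-s}$.

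**Corollary 4.6.** *The following bounds hold uniformly for $a_\dagger\in\mathcal A$ and small noise levels.*

*(a) Under (3), if (H$_r$) holds on $\mathcal A$, the estimator (5) with $\alpha=\delta^2$ satisfies*
$$\sqrt{\mathbf E\|\widehat a-a_\dagger\|^2}\lesssim\delta^{\frac s{s+2-1/r}} .$$
*If only (E) holds, the exponent is $s/(s+2)$.*

*(b) Under (4), if (E) and (R$_k$) hold on $\mathcal A$ with $k\in\{2,3\}$, the estimator (13) with $N=N_k$ satisfies*
$$\sqrt{\mathbf E\|\widetilde a-a_\dagger\|^2}\lesssim N_k^{-s}.$$

*Proof.* Combine Theorem 4.5 with Theorems 2.1 and 2.2. In (b), the value of $\delta$ in (14) is $N_3^{-s-1}\lesssim N_k^{-s-1}$. ∎

We now show that these rates are sharp. For the rest of this section, $X_j=\chi\nabla u_j^{a_0}$, and these fields are smooth. The operator $H\mapsto\nabla\cdot(X_j\Delta H)-\Delta(X_jH)$ has order two. Hence
$$\|\nabla\cdot(X_j\Delta H)\|_{-2}\lesssim\|H\|+\|X_jH\| .\tag{21}$$

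**Theorem 4.7.** *Let $\mathcal A$ contain a ball, and let (E) hold for $a_0$. Suppose that the brackets $X_I$ with $|I|<r$ do not span $\mathbf R^d$ at some interior point $x_0$ of $K$. Then, under (3) and for small $\delta$, every estimator has worst-case root mean square error at least $c\,\delta^{s/(s+2-1/r)}$, with $c>0$. In particular, (9) fails for every $p<2-1/r$.*

*Proof.* By (E), some $X_j(x_0)$ is nonzero. Near $x_0$, add the fields $Y_l=|x-x_0|^{2r}\partial_l$ to the family. Brackets of length at most $2r$ which contain some $Y_l$ vanish at $x_0$, whereas
$$(\operatorname{ad}X_j)^{2r}Y_l(x_0)=(2r)!\,|X_j(x_0)|^{2r}\partial_l.$$
So the enlarged family is bracket generating at $x_0$, with a finite step $r'\ge r$.

For such a family there are privileged coordinates [5]. These are smooth coordinates $z$ centered at $x_0$, with integer weights $1=w_1\le\dots\le w_d=r'$, such that
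$$|X_jz_l|\lesssim\Big(\max_i|z_i|^{1/w_i}\Big)^{w_l-1}.$$
Fix a nonzero $\psi\in C_c^\infty(\mathbf R^d)$. For small $\rho$, let $H$ be a multiple of $\psi(z_1/\rho^{w_1},\dots,z_d/\rho^{w_d})$, and put $\lambda=\rho^{-r'}$. Then $H$ is supported in $K$, and
$$\|X_jH\|\lesssim\rho^{-1}\|H\|,\qquad\|H\|_{s+2}\lesssim\lambda^{s+2}\|H\|,\qquad\|\nabla H\|\gtrsim\lambda\|H\| .$$
The last inequality and $\|\nabla H\|^2\le\|\Delta H\|\|H\|$ give $\|\Delta H\|\gtrsim\lambda^2\|H\|$.

Normalize $\|H\|=c_1\lambda^{-s-2}$ with a small constant $c_1$, and put $h=\Delta H$. Then $a_0+h\in\mathcal A$ and $\|h\|\gtrsim\lambda^{-s}$. By (20), Lemma 4.1 and (21),
$$\|F(a_0+h)-F(a_0)\|_{\mathcal Y}\lesssim\lambda^{-s-2+1/r'}\le\lambda^{-s-2+1/r}.$$
Choose $\lambda$ to be a suitable multiple of $\delta^{-1/(s+2-1/r)}$ and apply Lemma 3.1(a). The last assertion follows from Theorem 2.1. ∎

For $m=1$ the hypothesis on the brackets holds for every $r$. So with one experiment satisfying (E), no exponent larger than $s/(s+2)$ is possible.

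**Theorem 4.8.** *Let $\mathcal A$ contain a ball. Under (4) and for small $\sigma$, every estimator has worst-case root mean square error at least $cN_3^{-s}$, whatever the experiments are. If $d\ge3$ and $X_1,\dots,X_m$ have rank at most two on a nonempty open subset of $K$, the error is at least $cN_2^{-s}$.*

*Proof.* Let $k=3$ in the first case and $k=2$ in the second. Put $N=N_k$ and $\ell=N^{-1/2}$. Choose $\asymp\ell^{-d}$ disjoint cubes $\omega=x_\omega+\ell(-2\pi,2\pi)^d$ in $K$; in the second case choose them in the given open set. If $k=3$, let $\Pi_\omega=I$. If $k=2$, let $\Pi_\omega$ be the orthogonal projection onto a plane containing all $X_j(x_\omega)$.

Fix $\psi\in C_c^\infty((-2\pi,2\pi)^d)$ with $\psi=1$ on $[-\pi,\pi]^d$. Let $\nu$ run through the points of $\mathbf Z^d$ with $N^{1/2}\le|\nu|\le2N^{1/2}$, taking one from each pair $\pm\nu$. With $y=(x-x_\omega)/\ell$, define
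$$H_{\omega\nu}=\ell^{-d/2}\psi(y)\cos(\nu\cdot y),\qquad e_{\omega\nu}=-\frac{\ell^2}{|\nu|^2}\Delta H_{\omega\nu},\qquad\theta_{\omega\nu}=\frac{c_1\sigma N^{3/2}}{1+|\Pi_\omega\nu|}.$$
On the inner cube $|y|_\infty\le\pi$ we have $e_{\omega\nu}=\ell^{-d/2}\cos(\nu\cdot y)$. So the $e_{\omega\nu}$ are orthogonal on the union $G$ of the inner cubes, with norms at least $1$.

Comparison with an integral gives
$$\sum_\nu(1+|\Pi_\omega\nu|)^{-2}\asymp N^{(d-2)/2}\Lambda_k(N),$$
where $d\ge3$ is used if $k=2$. Consequently
$$\sum_{\omega,\nu}\theta_{\omega\nu}^2\asymp c_1^2\sigma^2N^{d+2}\Lambda_k(N)\asymp c_1^2N^{-2s}.$$

Let $h_\tau=\sum\tau_{\omega\nu}\theta_{\omega\nu}e_{\omega\nu}$. The cosines are orthogonal on each cube, the cubes are disjoint, and each derivative costs a factor $O(N)$. Hence $\|h_\tau\|_t\lesssim c_1N^{t-s}$ for integers $0\le t\le s$. In particular, $a_\tau=a_0+h_\tau\in\mathcal A$ for small $c_1$.

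It remains to compare neighbors. On $\omega$ we have $|X_j\cdot\nu|\lesssim|\Pi_\omega\nu|+\ell|\nu|\lesssim1+|\Pi_\omega\nu|$. Thus $\|X_jH_{\omega\nu}\|\lesssim N^{1/2}(1+|\Pi_\omega\nu|)$, and (21) yields
$$\|\nabla\cdot(e_{\omega\nu}X_j)\|_{-2}\lesssim N^{-3/2}(1+|\Pi_\omega\nu|).$$
By (20) and Schauder's estimate [10],
$$\|\nabla u_j^{a_\tau}-\nabla u_j^{a_0}\|_\infty\lesssim\|h_\tau\|_{C^1}\lesssim\|h_\tau\|_{s-2}\lesssim N^{-2}.$$
Since $\|e_{\omega\nu}\|\lesssim1$, the preceding bound remains true with $X_j$ replaced by $\nabla u_j^{a_\tau}$.

If $\tau$ and $\tau'$ differ only at $(\omega,\nu)$, then (20) and Lemma 4.1 now give $\|F(a_\tau)-F(a_{\tau'})\|_{\mathcal Y}\lesssim c_1\sigma$. For small $c_1$, Lemma 3.1(b) applies. ∎

**Remark 4.9.** Corollary 4.6(b) and Theorem 4.8 prove (8). For $d=2$, condition (R$_2$) is the same as (H$_1$). In that case Theorem 2.1 and (14) already give the rate $N_3^{-s}$, without a logarithm.

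## 5. Simultaneous reconstruction of a reaction coefficient

We now consider $m+1$ experiments
$$-\nabla\cdot(a\nabla u_j)+cu_j=f_j\ \text{ in }\Omega,\qquad u_j=g_j\ \text{ on }\partial\Omega,\qquad j=0,\dots,m,$$
where $f_0=0$, $g_0>0$, and both $a$ and $c$ are unknown.

The Hilbert scale is $\mathcal X_t=H^t\times H^{t-1}$, and $\mathcal V$ consists of the pairs in $\mathcal X_s$ supported in $K$. Given a smooth $c_0>0$, let $D(F)$ be the ball of radius $R$ in $(a_0,c_0)+\mathcal V$, restricted by $a\ge\gamma$ and $c\ge0$. The solutions are again bounded in $H^{s+1}(\Omega)$. By the maximum principle and compactness, $u_0$ is bounded below by a positive constant.

Following [3], we eliminate $c$ by passing to quotients. Conditions (E), (H$_r$) and (R$_k$), and the hypotheses of Theorems 4.7 and 4.8, now refer to the fields
$$X_j=\chi u_0^2\nabla(u_j/u_0),\qquad j=1,\dots,m.$$

**Theorem 5.1.** *With these conventions, Theorem 4.5 remains valid. The coefficient $a$ is estimated with the rates of Corollary 4.6, and the lower bounds of Theorems 4.7 and 4.8 hold for it. The same estimators recover $c$ in $L^2$ with the rate $\delta^{(s-1)/(s+p)}$ under (3) and $N_k^{1-s}$ under (4). If $\mathcal A$ contains a ball, no estimator of $c$ under (4) improves on $N_3^{1-s}$, even when $a$ is known.*

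*Proof.* For a perturbation $(h,\eta)$ of a pair in $\mathcal A$, the right-hand side $\nabla\cdot(hX_j)$ in (20) is replaced by $G_j=\nabla\cdot(h\nabla u_j)-\eta u_j$. With $Z=\chi\nabla\log u_0$ we have
$$u_0G_j-u_jG_0=\nabla\cdot(hX_j),\qquad\frac{G_0}{u_0}=Zh-\eta+\frac{\Delta u_0}{u_0}h .$$
The multipliers $u_j$, $1/u_0$ and $\Delta u_0$ are bounded in $C^2$. By Lemmas 4.1 and 4.2, the norm of the change in the data and the norm of its linearization are both equivalent to
$$\|h\|_X+\|\eta-Zh\|_{-2}.\tag{22}$$

For $1\le p\le2$, the bound on $Z$ in $C^3$ gives $\|\eta\|_{-p-1}\lesssim\|\eta-Zh\|_{-2}+\|h\|_{-p}$. Together with Lemma 4.3, this proves Assumption 1 and the lower bound in Assumption 2. The remainder in (10) contains the additional term $\eta w_j$, whose norm is at most
$$\|\eta\|_\infty\|w_j\|\lesssim\|\eta\|_{s-3}\|w_j\|.$$
Hence Assumption 2 holds.

For Assumption 3, write $B=(B_1,B_2)$. By (22), Lemma 4.4 applies to $B_1$. For $B_2$ we use
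$$Q_\lambda B_2=Q_\lambda(B_2-ZB_1)+[Q_\lambda,Z]B_1+ZQ_\lambda B_1$$
and project both sides orthogonally onto $\mathcal T_\lambda$. By (22) and (15), the first two terms have operator norm $O(\lambda^2)$. After projection they have rank $O(\lambda^d)$. The third term has Hilbert–Schmidt norm $O(\lambda\|Q_\lambda B_1\|_{\mathrm{HS}})$. Therefore
$$\|Q_\lambda B_2\|_{\mathrm{HS}(\mathcal Y,H^{-1})}\lesssim\lambda^{1+d/2}+\|Q_\lambda B_1\|_{\mathrm{HS}(\mathcal Y,L^2)},$$
and (11) follows as before. Theorems 2.1 and 2.2 give the rates for $a$ with $t=0$, and those for $c$ with $t=1$.

For the lower bounds, let $u_0$ be the solution for $(a_0,c_0)$. Consider the pairs
$$a=a_0+h,\qquad c=c_0+u_0^{-1}\nabla\cdot(h\nabla u_0),$$
which lie in $\mathcal A$ for small $\|h\|_s$. They all produce the same $u_0$, and $v_j=u_j/u_0$ solves $-\nabla\cdot(au_0^2\nabla v_j)=u_0f_j$. This is problem (2) for the coefficient $au_0^2$. The factor $u_0$ is smooth and positive, so it changes distances only by bounded factors. It does not affect ranks, spans of brackets or invariant sets. Hence the constructions in Theorems 4.7 and 4.8 apply.

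Finally, fix $a=a_0$ and perturb $c_0$ by the functions $e_{\omega\nu}$, with $N=N_3$ and all amplitudes equal to $c_1\sigma N^2$. There are $\asymp N^d$ of them, so the perturbations have $H^{s-1}$ norm $O(c_1)$. Since $\|e_{\omega\nu}\|_{-2}\lesssim N^{-2}$, neighboring data differ by $O(c_1\sigma)$. Lemma 3.1(b) gives a mean square error of order at least $\sigma^2N^{d+4}=N^{2-2s}$. ∎

In particular, under (E) and (R$_3$) each coefficient is estimated from white noise data at the rate which would be optimal if the other one were known.

## 6. Choice of the experiments

We return to (2). Once $a_0$ is fixed, any smooth functions $u_j$ on $\overline\Omega$ arise as solutions for suitable $f_j$ and $g_j$.

**Example 6.1.** Let $d=3$ and $a_0=1$, and let the origin be an interior point of $K$. For $r\ge2$ take
$$u_1=x_1,\qquad u_2=x_2+x_1^{r-1}x_3 .$$
The gradients generate the same module of vector fields as $\partial_1$ and $\partial_2+x_1^{r-1}\partial_3$. So they have rank two and satisfy (H$_r$), while shorter brackets do not span at the origin.

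For $s>r+5/2$, on a small ball around $a_0$, the optimal rates are therefore
$$\delta^{\frac s{s+2-1/r}}\ \text{ under (3)},\qquad\Big(\sigma^2\log\frac1\sigma\Big)^{\frac s{2s+5}}\ \text{ under (4)}.$$
Thus every value $p=2-1/r$ with $r\ge2$ occurs with two experiments, and the exponent for white noise does not depend on $r$. For $r=2$ both functions are harmonic, so no interior sources are needed.

The next statement is an analogue for gradient fields of a theorem of Lobry [14].

**Proposition 6.2.** *Let $d\ge2$ and $m=2$, and fix $a_0$. The data $(f_j,g_j)$ for which (H$_{2d}$) holds at $a_0$ form an open and dense set in $C^\infty$. For such data and $s>5d/2+1$, Assumption 1 holds on a ball around $a_0$ with $p=2-\frac1{2d}$.*

*Proof.* Openness is clear. The $2d$-jets of $(u_1,u_2)$ for which (H$_{2d}$) fails form an algebraic set. We show that its codimension exceeds $d$.

The jets with $\nabla u_1=\nabla u_2=0$ have codimension $2d$. For the others we may assume, by symmetry, translation and rotation, that the base point is $0$ and that $\nabla u_1(0)$ is a nonzero multiple of the first unit vector. Consider the vectors
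$$V_l=(\operatorname{ad}\nabla u_1)^l\,\nabla u_2\,(0),\qquad0\le l<2d,$$
which depend linearly on $u_2$. For $u_2=x_1^lx_i$ we have $V_{l'}=0$ when $l'<l$, and $V_l$ is a nonzero multiple of the $i$th unit vector. So the map from the jet of $u_2$ to the matrix $(V_0,\dots,V_{2d-1})$ is onto. The $d\times2d$ matrices of rank less than $d$ have codimension $d+1$, which proves the claim.

Now add to $(u_1,u_2)$ a pair of polynomials of degree at most $2d$. The map from the base point and the polynomials to the jet is a submersion. The preimage of the exceptional set has codimension greater than $d$, so its projection to the space of polynomials is a null set. This proves density. The last assertion follows from Theorem 4.5. ∎

For white noise, a number of experiments independent of the dimension suffices even for large sets of coefficients.

**Proposition 6.3.** *Let $d\ge3$, and let $R$ and $\gamma$ be arbitrary. There are four smooth sources, independent of $\sigma$, such that with $g_j=0$ the conditions (E) and (R$_3$) hold on all of $D(F)$. Under (4), the minimax rate over $D(F)$ is then $\sigma^{2s/(2s+d+2)}$. No fixed finite family of smooth experiments gives a faster rate.*

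*Proof.* Define a periodic map $\phi:\mathbf R^3\to\mathbf R^4$ by
$$\phi(y)=(\rho_2\cos y_1,\ \rho_2\sin y_1,\ \rho_1\sin y_2,\ \sin y_3),\qquad\rho_1=2+\cos y_3,\quad\rho_2=4+\rho_1\cos y_2 .$$
The columns of its Jacobian are orthogonal and have length at least $1$. For a large $\kappa$, set
$$w_j(x)=\kappa^{-1}\chi(x)\phi_j(\kappa x_1,\kappa x_2,\kappa x_3),\qquad f_j=-\Delta w_j.$$
For $a\in D(F)$, the function $z_j=u_j^a-w_j/a$ vanishes on $\partial\Omega$ and solves
$$\nabla\cdot(a\nabla z_j)=\nabla\cdot(w_j\nabla\log a).$$
Since $\|w_j\|_{C^{0,1/2}}\lesssim\kappa^{-1/2}$, Schauder's estimate gives $a\nabla u_j^a=\nabla w_j+O(\kappa^{-1/2})$, uniformly on $D(F)$.

For a sufficiently large fixed $\kappa$, the matrix $(\partial_iu_j^a)_{j\le4,\,i\le3}$ therefore has rank three on $K$. This is (R$_3$). At a point where $x_1$ is maximal on a compact invariant subset of $K$, the first column of this matrix would vanish. Hence (E) holds as well. Corollary 4.6(b) and Theorem 4.8 complete the proof. ∎

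We have not treated coefficients which are unknown up to the boundary, low smoothness, or adaptation to unknown $s$. The white noise upper bounds also exclude gradients whose rank drops below two somewhere in $K$.

## References

[1] G. S. Alberti and Y. Capdeboscq. *Lectures on Elliptic Methods for Hybrid Inverse Problems.* Société Mathématique de France, Paris, 2018.

[2] G. Alessandrini. An identification problem for an elliptic equation in two variables. *Ann. Mat. Pura Appl.*, 145:265–295, 1986.

[3] G. Bal and G. Uhlmann. Inverse diffusion theory of photoacoustics. *Inverse Problems*, 26:085010, 2010.

[4] G. Bal and G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.*, 66:1629–1652, 2013.

[5] A. Bellaïche. The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, pages 1–78. Birkhäuser, Basel, 1996.

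[6] A. Bonito, A. Cohen, R. DeVore, G. Petrova, and G. Welper. Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.*, 49:1570–1592, 2017.

[7] J. Cheng and M. Yamamoto. One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization. *Inverse Problems*, 16:L31–L38, 2000.

[8] H. Egger and B. Hofmann. Tikhonov regularization in Hilbert scales under conditional stability assumptions. *Inverse Problems*, 34:115015, 2018.

[9] C. Fefferman and D. H. Phong. Subelliptic eigenvalue problems. In *Conference on Harmonic Analysis in Honor of Antoni Zygmund*, pages 590–606. Wadsworth, Belmont, 1983.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin, 2nd edition, 1983.

[11] T. Hohage and M. Pricop. Nonlinear Tikhonov regularization in Hilbert scales for inverse boundary value problems with random noise. *Inverse Probl. Imaging*, 2:271–290, 2008.

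[12] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.*, 119:147–171, 1967.

[13] Y. Liu, X. Chang, and Q. Hu. Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290, 2026.

[14] C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.*, 22:230–237, 1972.

[15] M. Mauhart and P. W. Michor. Commutators of flows and fields. *Arch. Math. (Brno)*, 28:229–236, 1992.

[16] R. Nickl, S. van de Geer, and S. Wang. Convergence rates for penalized least squares estimators in PDE constrained regression problems. *SIAM/ASA J. Uncertain. Quantif.*, 8:374–413, 2020.

[17] G. R. Richter. An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.*, 41:210–221, 1981.

[18] L. P. Rothschild and E. M. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Math.*, 137:247–320, 1976.

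[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.

[20] S. Wang. Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007, 2026.
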